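# Limits on Approximating Min-Max Inventory Cost in Supply Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust inventory model of Bertsimas and Thiele charges every echelon and every period its own worst-case demand. We determine how much this overstates the true min-max cost, and how much of the loss any tractable method must accept. Let T be the horizon, and let each shortage rate lie between one and r times the corresponding holding rate. With all budget constraints kept in every row, their model loses a factor of at most min{T + 2, O(log T + √(r log T))} on every network. With link capacities and warehouses that share stores, no polynomial algorithm achieves min{T, √r}^{1−ε} once this minimum is large, unless P = NP. For unrestricted r and linear ordering costs, the best polynomial-time factor for estimating the cost is T/2 + O(1). The lower bound T/2 uses a recent preprint on vertex cover, and published results give 0.29T. On uncapacitated trees with exponentially spread data, a factor T^{1−ε} is NP-hard. On the same trees, every polynomial-size linear program with the demand and stock data in its right-hand side loses Ω(T/log T), unconditionally.

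## 1. Introduction

Bertsimas and Thiele (2006) applied the budgets of uncertainty of Bertsimas and Sim (2004) to supply chains. Without fixed costs their model is a linear program on every network. It owes this tractability to treating each cost constraint separately, so its worst-case costs need not arise from a common demand sequence.

A substantial literature seeks to remove this conservatism. Bienstock and Özbay (2008) solve the true min-max problem at one station by generating scenarios. Agra et al. (2016) give pseudopolynomial algorithms and approximation schemes for a class that includes single-item lot sizing. Tighter tractable models have come from affine decision rules (Ben-Tal et al. 2005), from grouping cost terms (Gorissen and den Hertog 2013), and from relaxing the adversary's problem (Ardestani-Jaafari and Delage 2016).

Less is known about the limits of this program. Ardestani-Jaafari and Delage show NP-hardness for general sums of piecewise linear functions. Guillaume et al. (2020) do so for one station with a budget on cumulative demands. Independent-set reductions also give inapproximability for two-stage covering problems (see the discussion in El Housni et al. 2021). These results do not address the echelon model, where cost rates are constant and a deviation in demand affects every later period. We know of no earlier worst-case ratio or inapproximability bound for that model.

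We show that the original formulation is already close to the best possible in the worst case. Assume that shortage rates are at least holding rates and at most r times as large. Our contributions are the following.

1. The Bertsimas–Thiele model, in the form specified in §2.2, has ratio at most T + 2 and at most O(log T + √(r log T)). The second bound is tight for T ≥ r.

2. Without fixed costs, a polynomial algorithm achieves ⌈T/2⌉ + 2. On capacitated networks with shared stores and unrestricted r, estimating the cost within any factor below (1 − 1/√2)T is NP-hard. The vertex cover theorem in the preprint OpenAI (2026) raises this to T/2.

3. On such networks, with T and r fixed and large, no polynomial algorithm achieves min{T, √r}^{1−ε} unless P = NP. This holds even if the algorithm only has to output a plan.

4. On uncapacitated trees with exponentially spread data, estimation within T^{1−ε} is NP-hard. Every linear model (Definition 5.2) of ratio ρ needs 2^{Ω(T/ρ)} − O(T²) inequalities.

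**Structure of the Paper.** Section 2 states the problem and §3 proves the guarantees. The lower bounds are in §4 for general networks and in §5 for trees. Section 6 concludes.

## 2. The Min-Max Problem

### 2.1. Network and Uncertainty Structure

We use the model of Bertsimas and Thiele (2006, §4), with periods t = 1, …, T. Installations form an acyclic network fed by an outside plant with unlimited stock. The sinks are called *stores*. They backlog unmet demand and may start with a backlog. Shipments arrive within the period, and an installation may ship at most what it held when the period began. A link may have a constant capacity.

A *plan* u fixes all shipments in advance. Its ordering cost C(u) consists of nonnegative unit costs and, possibly, fixed costs.

The demand at store s is W̄_s(t) + Ŵ_s(t)z_s(t), where 0 ≤ Ŵ_s ≤ W̄_s. The vector z ranges over 𝒫 = ∏_s 𝒫_s, with

$$\mathcal P_s=\Big\{z_s:\ |z_s(t)|\le 1,\ \ \sum_{\tau\le t}|z_s(\tau)|\le\Gamma_s(t)\ \ \forall t\Big\}.$$

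The budgets start from zero and increase by an amount in [0, 1] in each period.

Echelon i consists of installation i and all installations reachable from it. Let O(i) be its set of stores, and put

$$D_i(t,z)=\sum_{s\in O(i)}\sum_{\tau\le t}\widehat W_s(\tau)z_s(\tau).$$

The net stock of the echelon at the end of period t is x_i(t) − D_i(t, z), where the nominal stock x_i(t) is affine in u. With R_i(y) = max(h_i y, −p_i y), the true worst-case cost is

$$F(u)=C(u)+\Psi(u),\qquad \Psi(u)=\max_{z\in\mathcal P}\sum_{i,t}R_i\big(x_i(t)-D_i(t,z)\big).$$

We assume T ≥ 2 and 0 ≤ h_i ≤ p_i throughout. The *cost ratio* is at most r if p_i ≤ r h_i for all i.

Let F\* = min F. A *ρ-estimate* is a number in [F\*, ρF\*]. A plan is *ρ-optimal* if F(u) ≤ ρF\*. Minimizing any function that lies between F and ρF produces both.

### 2.2. The Row-Wise Formulation

Let A_i(t) = max_{z∈𝒫} D_i(t, z). The Bertsimas–Thiele model minimizes

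$$B(u)=C(u)+\sum_{i,t}\max\big\{h_i(x_i(t)+A_i(t)),\ p_i(A_i(t)-x_i(t))\big\}.$$

Each summand is the worst case of one cost term, so F ≤ B.

REMARK. Their auxiliary problem (13), which computes A, retains only the budget constraint of period t. This agrees with maximizing over 𝒫 when each Ŵ_s is nondecreasing in time or each Γ_s is constant. In general the earlier constraints must be restored, which keeps the formulation of polynomial size. Otherwise no finite ratio holds: with Γ = (0, 1) and Ŵ = (1, 0), demand is certain but (13) has a positive value. All our lower-bound instances have Γ ≡ 1, so they apply to both versions.

For a plan and a set I of periods, define

$$N=\sum_{i,t}h_i\,x_i(t)^+,\qquad M=\max_{z\in\mathcal P}\sum_{i,t}h_iD_i(t,z),\qquad S_I=\max_{z\in\mathcal P}\sum_{i}\sum_{t\in I}p_i\big(D_i(t,z)-x_i(t)\big)^+ .$$

**LEMMA 2.1 (Cost Decomposition).** *Each of N, M and S_I is at most Ψ. For every partition of the periods into sets I, we have Ψ ≤ N + M + Σ_I S_I.*

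PROOF. The bound on S_I is immediate, and z = 0 gives the bound on N. For M, average the costs of z and −z, and use R_i(y) ≥ h_i|y| and |x − D| + |x + D| ≥ 2D.

For the last claim, maximize holding and shortage costs separately. The holding part is at most N + M, because (x − D(t, z))⁺ ≤ x⁺ + D(t, |z|) and |z| ∈ 𝒫. □

## 3. The Performance Guarantees

### 3.1. The Row-Wise Model

**THEOREM 3.1 (Ratio of the Row-Wise Model).**

(a) *For every network and plan, B(u) ≤ (T + 2)F(u).*

(b) *If the cost ratio is at most r, then B(u) ≤ (6 + 4 ln T + 4√(r ln T))F(u).*

(c) *For T ≥ r ≥ 1, there is a single station with an order capacity and cost ratio r for which min B = Ω(ln T + √(r ln T)) · F\*.*

PROOF. Let Q = Σ_{i,t} p_i(A_i(t) − x_i(t))⁺. Since h(x + A) = 2hx + h(A − x) and h ≤ p,

$$B\le C+2N+Q. \tag{1}$$

The stores have separate budgets. Hence, for each τ, a single z^τ ≥ 0 attains A_i(τ) at all echelons, and

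$$D_i(t,z^\tau)\ge A_i(\tau)\qquad\text{for all } i \text{ and all } t\ge\tau. \tag{2}$$

In particular, A_i is nondecreasing.

(a) By (2), each period contributes at most Ψ to Q. Apply (1) and Lemma 2.1.

(b) Fix 0 < ε ≤ 1/2 and cut the horizon into consecutive blocks. A block that begins with n periods remaining receives length ℓ = 1 + ⌊ε(n − 1)⌋. Each block multiplies n − 1 by at most 1 − ε, so the number of blocks is m ≤ 2 + (ln T)/ε. Let τ(t) be the first period of the block containing t.

Consider the increment of A_i that occurs k periods after the start of a block, where 1 ≤ k < ℓ. It is counted ℓ − k times in Σ_t (A_i(t) − A_i(τ(t))) and n − k times in Σ_t A_i(t). Since ℓ − k ≤ ε(n − k),

$$\sum_t\big(A_i(t)-A_i(\tau(t))\big)\le\varepsilon\sum_tA_i(t).$$

By (2), the sum of p_i(A_i(τ(t)) − x_i(t))⁺ over all echelons and the periods of one block is at most Ψ. Using A ≤ (A − x)⁺ + x⁺, we obtain

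$$Q\le m\Psi+\varepsilon\sum_{i,t}p_iA_i(t)\le m\Psi+\varepsilon(Q+rN).$$

Thus Q ≤ 2(m + εr)Ψ. Take ε = min{1/2, √((ln T)/r)} and apply (1).

(c) We may assume that T is large. Index periods by n = T − t + 1. Put k = ⌈√(r/ln T)⌉ and Λ = Σ_{n=k}^T 1/n, so that Λ = Θ(ln T). Let h = 1, p = r and Γ ≡ 1, with no ordering cost or initial stock. Set

- Ŵ = 1/n and ξ = (1 − 1/k)/n when n ≥ k;
- Ŵ = 0 and ξ = 1/k when n < k.

The order capacity is 2. The nominal demand is 2 − ξ(t) + ξ(t − 1), with ξ(0) = 0. Every plan has x ≤ ξ, and ordering at capacity gives x = ξ. Since A = 1/n for n ≥ k, we have min B ≥ rΛ/k.

When x = ξ, we have N ≤ (1 − 1/k)Λ + 1 and M = 1. By convexity, the shortage cost is largest when the budget is spent at a single index n ≥ k. A shortage then occurs only at indices in (n − n/k, n]. There are at most 2n/k of these, and each shortage is at most 1/(kn). Lemma 2.1 gives

$$F^*\le(1-1/k)\Lambda+2+2r/k^2 .$$

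If r ≤ ln T, then k = 1 and the ratio is at least Λ/4. Otherwise F\* = O(ln T), and the ratio is Ω(r/k) = Ω(√(r ln T)). □

### 3.2. The Two-Period Model

Grouping cost terms was proposed by Gorissen and den Hertog (2013), who enumerate the linear pieces of each group. In a network, even one period has exponentially many pieces. The next proof shows that the shortages of two consecutive periods can nevertheless be handled exactly.

**THEOREM 3.2 (Halving the Ratio).** *Without fixed costs, a ρ-estimate and a ρ-optimal plan with ρ = ⌈T/2⌉ + 2 can be computed in polynomial time.*

PROOF. Partition the horizon into ⌈T/2⌉ sets I, each consisting of one period or two consecutive periods. By Lemma 2.1, the convex function U = C + N + M + Σ_I S_I lies between F and ρF. The constant M is the value of a linear program. A scenario attaining S_I supplies a linear piece of S_I that is active at the current plan. By the ellipsoid method (Grötschel et al. 1988), it therefore suffices to find such a scenario in polynomial time.

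For I = {t}, use z^t. For I = {t, t + 1}, we may restrict to z ≥ 0. Project each polymatroid 𝒫_s ∩ {z_s ≥ 0} onto the coordinates (D_s(t), D_s(t + 1)). The objective is convex and nondecreasing in these coordinates, so only the undominated vertices of the projection matter.

Each such vertex uniquely maximizes λD_s(t) + D_s(t + 1) for some λ > 0. As λ varies, the greedy order of the periods changes only through the position of period t + 1. Thus t + 1 greedy solutions include all these vertices. Discard dominated and repeated points, and order the rest so that D_s(t) increases. Then D_s(t + 1) decreases.

We must now choose one point from each of these chains. Every term of the objective is a convex function of a sum whose summands all increase, or all decrease, along their chains. Every term is therefore supermodular. A supermodular function on a product of chains can be maximized in polynomial time, by submodular minimization over a lattice family (Grötschel et al. 1988). □

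REMARK. The factor T/2 parallels the guarantee of Hochbaum (1983) for independent sets in a graph with a given T-coloring. The next section explains the connection.

## 4. The General Network Case

### 4.1. The Construction

A store with a unit budget can have a small early deviation or a large late one. We use this choice to make shortages at different warehouses incompatible. For a graph G, let α(G) be its independence number and let ᾱ(G) = α(G)/|V(G)|.

**DEFINITION 4.1 (Dated Graph).** A graph has *L dates and width Δ*, where Δ ≥ 1, if it comes with dates t(v) ∈ {1, …, L} and a list of *conflicts* (U_s, U′_s, τ_s) such that:

- U_s and U′_s are nonempty vertex sets, and t(v) < τ_s ≤ t(v′) for all v ∈ U_s and v′ ∈ U′_s;
- the edges are exactly the pairs that occur in some U_s × U′_s;
- each vertex belongs to at most Δ conflicts.

Given such a graph on n vertices, a horizon T ≥ L and a number r ≥ 1, we build a network with one layer of warehouses and one layer of stores. Renumber the periods as L − T + 1, …, L. All budgets equal one.

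There is a warehouse for each vertex v, and there are three kinds of stores.

- Each conflict s has a store served by the warehouses in U_s ∪ U′_s. Its only nonzero deviations are Ŵ_s(1) = 1 and Ŵ_s(τ_s) = 2.
- A *common* store is served by all warehouses. Its demand is certain.
- Each warehouse serves a *private* store. Its demand is also certain.

Every link leaving a warehouse has capacity κ = 2Δ + 2. A warehouse v with k_v outgoing links starts with κk_v units, and its link from the plant has capacity κk_v. Each nonprivate store starts empty. Its nominal demand per period is κ times the number of warehouses serving it.

Define

$$\xi_v(t)=A_v(t)-\mathbf 1\{t=t(v)\}.$$

This vanishes for t ≤ 0 and always lies in [−1, 2Δ]. The private store of v starts with backlog κk_v and has the positive demand κ − ξ_v(t) + ξ_v(t − 1).

Finally, set p_v = 1/n and h_v = 1/(rn) at the warehouse echelons. All other costs are zero.

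For later use, we allow an additional quantity Y ∈ [0, 1] to reach the common store from outside this network.

**LEMMA 4.2 (Cost of the Network).**

(a) *Every plan that receives at most Y additional units costs at least (1 − Y)ᾱ(G).*

(b) *If Y units arrive in period 1, shipping at capacity on all links costs at most (1 − Y)ᾱ(G) + 5ΔL/r.*

PROOF. Shipping at capacity is feasible, and without additional units it gives x_v = ξ_v. No link leaves an echelon, so its stock depends on shipments only through the links entering it. Every plan therefore satisfies x_v(t) ≤ ξ_v(t) + Y.

Call a conflict store *early* if z_s(1) = 1 and *late* if z_s(τ_s) = 1. For 1 ≤ t < τ_s, the early choice attains A_s(t) = 1 and the late choice falls short by one. For t ≥ τ_s, the late choice attains A_s(t) = 2 and the early choice falls short by one.

(a) Let J be a maximum independent set. Make s early if J meets U_s, and late otherwise. Since J never meets both U_s and U′_s, each v ∈ J has D_v(t(v), z) = A_v(t(v)). Its echelon is then short by at least 1 − Y in period t(v).

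(b) The shortage cost is convex and nondecreasing in z. It is therefore maximized when every conflict store is early or late. Echelon v can be short only in period t(v). It is short only if every conflict store it serves attains A_s(t(v)), and the shortage is then 1 − Y. The vertices with this property form an independent set. Hence the shortage cost is at most (1 − Y)ᾱ(G).

The stock of echelon v is zero before period 1 and at most 2A_v(t) + Y ≤ 5Δ afterwards. The total holding cost is thus at most 5ΔL/r. □

### 4.2. Impact of the Horizon

Call γ *admissible* if, for every η > 0, it is NP-hard to distinguish graphs with ᾱ ≥ γ − η from graphs with ᾱ ≤ η. The value γ = 1 − 1/√2 is admissible by the line of work completed by Khot et al. (2023). The value γ = 1/2 is admissible under the Unique Games Conjecture (Khot and Regev 2008), and unconditionally by the main theorem of the preprint OpenAI (2026).

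**THEOREM 4.3 (Threshold in the Horizon).** *Let γ be admissible, and fix T and 1 ≤ ρ < γT. Computing a ρ-estimate is NP-hard on capacitated networks with one layer of warehouses, no fixed costs, unit budgets and a polynomially bounded cost ratio.*

PROOF. Given a graph H, let G have vertex set V(H) × {1, …, T}, with the second coordinate as the date. Join (v, t) to (v′, t′) when vv′ is an edge of H and t ≠ t′. Treat each edge as a separate conflict, so that G has width Δ = T|V(H)|.

If J is independent in H, then J × {1, …, T} is independent in G. Conversely, take an independent set of G. The vertices of H that it uses at two or more dates are independent in H. It follows that

$$\bar\alpha(H)\le\bar\alpha(G)\le\bar\alpha(H)+1/T.$$

Apply Lemma 4.2 with L = T, Y = 0 and r = ⌈5ΔT/η⌉. It is then NP-hard to distinguish F\* ≥ γ − η from F\* ≤ 1/T + 2η. The ratio of these thresholds tends to γT as η → 0. □

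With γ = 1/2, Theorems 3.2 and 4.3 locate the best polynomial-time factor between T/2 and ⌈T/2⌉ + 2.

### 4.3. Impact of the Cost Parameters

When r is prescribed, we must keep the holding term 5ΔL/r below the smaller of the two independence ratios. This calls for graphs whose hardness gap is nearly L and whose width is much smaller than L. The next lemma provides them. Amplification by graph composition is classical (see Garey and Johnson 1979). What matters here is that the width grows only additively.

Let H^k have vertex set V(H)^k. Two tuples are adjacent if their entries in the first coordinate where they differ are adjacent in H.

**LEMMA 4.4 (Composition).** *If H has b dates and width Δ, then H^k has b^k dates and width kΔ. Moreover, ᾱ(H^k) = ᾱ(H)^k.*

PROOF. Write V = V(H). Date a tuple by the lexicographic rank of (t(v_1), …, t(v_k)) in {1, …, b}^k. For each position j, each prefix π ∈ V^{j−1} and each conflict s of H, create a conflict between

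$$\{\pi\}\times U_s\times V^{k-j}\qquad\text{and}\qquad\{\pi\}\times U'_s\times V^{k-j}.$$

All dates in the first set precede all dates in the second. These conflicts give exactly the edges of H^k, and a tuple lies in at most Δ of them for each j.

A product of independent sets is independent. Conversely, the first coordinates of an independent set of H^k are independent in H, and each fiber is independent in H^{k−1}. Induction gives α(H^k) = α(H)^k. □

We use the main theorem of Chan (2016) for the Hadamard predicate, in its multipartite form.

**LEMMA 4.5 (Chan 2016).** *Fix q = 2^j − 1 ≥ 3 and η > 0. There is a polynomial reduction from satisfiability to lists of Boolean constraints with the following properties. The variables fall into q classes. Each constraint reads one variable from each class and accepts exactly q + 1 strings. For a satisfiable formula, some assignment satisfies at least a fraction 1 − η of the constraints. For an unsatisfiable formula, none satisfies more than a fraction (q + 1)/2^q + η.*

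**THEOREM 4.6 (Square-Root Lower Bound).** *For every ε ∈ (0, 1) there is μ₀ with the following property. Fix T and a rational r such that μ = min{T, √r} ≥ μ₀, and let ρ = μ^{1−ε}. Consider capacitated networks with horizon T, cost ratio at most r, one layer of warehouses, no fixed costs and unit budgets. Unless P = NP:*

(a) *no polynomial algorithm computes a ρ-estimate;*

(b) *no polynomial algorithm computes a ρ-optimal plan.*

PROOF. Choose q as in Lemma 4.5, large enough that b = 2^q satisfies b/(4q + 4) ≥ b^{1−ε/2}. Take η = (q + 1)/b ≤ 1/2.

From the constraints, form the graph H of Feige et al. (1996). A vertex is a constraint together with a string that it accepts. Two vertices are adjacent if they assign different values to some variable. Then α(H) is the largest number of constraints that can be satisfied together. Hence ᾱ(H) ≥ 1/(2q + 2) for a satisfiable formula, and ᾱ(H) ≤ 2/b otherwise.

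Date each vertex by the rank of its string in {0, 1}^q. Take a variable, say of class j, and two strings a < a′ that differ in coordinate j. Create a conflict between the vertices that read this variable and have string a, and those that read it and have string a′. Omit conflicts with an empty side. A variable always occupies the same coordinate, so these conflicts give exactly the edges of H. Thus H has b dates and width qb.

Let k be the largest integer with 10kqb · b^{2k} ≤ μ². By Lemma 4.4, G = H^k has L = b^k ≤ T dates and width Δ = kqb. Put

$$a_1=(2q+2)^{-k},\qquad a_0=(2/b)^k .$$

We have ᾱ(G) ≥ a₁ for a satisfiable formula and ᾱ(G) ≤ a₀ otherwise. Maximality of k gives L = μ^{1−o(1)} as μ → ∞. Consequently, for μ₀ large enough,

$$\frac{10\Delta L}{r}\le\frac1L\le a_0,\qquad \frac{a_1}{a_0}\ge L^{1-\varepsilon/2}>4\rho. \tag{3}$$

Since k is a constant, the construction takes polynomial time.

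(a) Apply Lemma 4.2 with Y = 0. We obtain F\* ≥ a₁ for a satisfiable formula and F\* ≤ 2a₀ otherwise. By (3), a ρ-estimate distinguishes the two cases.

(b) Given two formulas, place their networks side by side. Add a warehouse that holds one unit, is never resupplied, has zero costs, and can ship to the two common stores.

Suppose that exactly one formula is satisfiable. Sending the unit to its network gives total cost at most a₀ + 10ΔL/r ≤ 2a₀. A plan that sends at most half a unit there costs at least a₁/2 > 2ρa₀. A ρ-optimal plan must therefore send more to the satisfiable side.

We finish with the selection argument of Selman (1979). Given a formula, set one variable in both ways and apply the algorithm to the resulting pair. Keep the formula whose network receives more, breaking ties arbitrarily. This step preserves satisfiability. Repeating it until all variables are set decides satisfiability in polynomial time. □

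REMARK. Theorem 3.1 gives the row-wise model a ratio of O(μ log T). When μ is large, its worst-case guarantee is therefore within a factor O(μ^ε log T) of that of any polynomial algorithm, unless P = NP.

## 5. The Tree Case

### 5.1. The Uncapacitated Construction

In a tree, two echelons are nested or disjoint, so the construction of §4 is unavailable. We instead let all relevant echelons face the same demand and separate the conflicts by magnitude. No capacities are needed, because stock takes time to move down the tree.

Take a path of initially empty installations 0 → 1 → ⋯ → T, with installation 0 supplied by the plant. Each installation j ≥ 1 serves a *side store*. Installation T also serves an initially empty store (j, k) for every 1 ≤ j < k ≤ T. All budgets equal one. Put δ_j = T^{3j} and p_j = 1/δ_j for 1 ≤ j ≤ T. All other costs are zero.

The remaining data depend on a parameter θ = (y, e) ∈ [0, 1]^d, where d = T(T + 1)/2. It has a coordinate y_j for each index and a coordinate e_{jk} for each pair. Store (j, k) has W̄ = Ŵ, with

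$$\widehat W(j)=e_{jk}\delta_j,\qquad \widehat W(k)=e_{jk}(\delta_j+\delta_k),$$

and zero in all other periods. The side store of installation T has certain demand δ_t in period t. The other side stores have no demand.

Echelons 1, …, T share the same functions D and A. Let E(t) be the largest possible total demand in periods 1, …, t. Choose the initial stocks or backlogs of the side stores so that echelon j starts with E(j) − y_jδ_j. Since A(t) is linear in e, all demand and stock data are affine in θ.

For J ⊆ {1, …, T}, define

$$g_J(\theta)=\sum_{j\in J}y_j-\sum_{j<k,\ j,k\in J}e_{jk}.$$

**LEMMA 5.1 (Cost of the Tree).**

(a) *For all θ and J, we have F\*(θ) ≥ g_J(θ) − 1/2.*

(b) *If θ is the incidence vector of the vertices and edges of a graph G on a subset of {1, …, T}, then F\*(θ) ≤ α(G).*

PROOF. Stock from the plant cannot enter echelon j before period j + 1. Under every plan, the shortage of that echelon at the end of period j is therefore (y_jδ_j − A(j) + D(j, z))⁺. There is no earlier shortage, because E(j − 1) ≤ E(j) − δ_j. One large batch that moves a step down the path in each period prevents all later shortages. Hence

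$$F^*(\theta)=\max_{z\in\mathcal P}\ \sum_{j=1}^T\Big(y_j-\frac{A(j)-D(j,z)}{\delta_j}\Big)^+. \tag{4}$$

By convexity and monotonicity, we may assume that each store (j, k) sets either z(j) = 1 or z(k) = 1.

- If z(k) = 1, the store contributes e_{jk}δ_j to A − D in periods j, …, k − 1, and zero otherwise. We say that the pair is *charged to j*.
- If z(j) = 1, it contributes e_{jk}δ_k from period k onward, and zero otherwise. We say that the pair is *charged to k*.

In period j, a pair charged to a larger index contributes nothing. A pair charged to a smaller index contributes at most δ_j/T³. There are at most T²/2 pairs, so

$$\frac{A(j)-D(j,z)}{\delta_j}=\sum_{\text{pairs } f \text{ charged to } j}e_f+\vartheta_j,\qquad 0\le\vartheta_j\le\frac1{2T}. \tag{5}$$

(a) Charge each pair with exactly one end in J to its other end, and charge the remaining pairs arbitrarily. Keep only the terms j ∈ J in (4), drop the positive parts, and apply (5).

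(b) The jth term of (4) is at most y_j. By (5), it vanishes if an edge of G is charged to j. The vertices to which no edge is charged form an independent set. □

### 5.2. The Lower Bounds

**DEFINITION 5.2 (Linear Model).** Fix a network, horizon, cost rates and budgets. A *linear model* is a linear program min{c′w : Kw ≥ b}, where c and K are fixed and b is affine in the initial stocks, nominal demands and deviations. It has *ratio ρ* if its optimal value is a ρ-estimate for all such data.

Without fixed costs, the Bertsimas–Thiele formulation is a linear model, and its ratio is at most T + 2 by Theorem 3.1. Making its cost variables affine in z, or in the positive and negative parts of z, also gives linear models.

The nonnegative rank of a matrix is the least number of nonnegative rank-one matrices that sum to it. We need the following bound, which refines one of Braverman and Moitra (2013).

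**LEMMA 5.3 (Braun and Pokutta 2016).** *There is an absolute constant c₀ > 0 with the following property. Let σ ≥ 1, and let Z be a nonnegative matrix with rows and columns indexed by the subsets of {1, …, T}. Suppose that Z_{IJ} = σ when I ∩ J = ∅, and Z_{IJ} = σ − 1 when |I ∩ J| = 1. Then Z has nonnegative rank at least 2^{c₀T/σ}.*

**THEOREM 5.4 (Lower Bounds for Trees).** *Consider the uncapacitated trees of §5.1.*

(a) *For every ε ∈ (0, 1), computing a T^{1−ε}-estimate is NP-hard when T is part of the input.*

(b) *Every linear model of ratio ρ has at least 2^{c₀T/(ρ+1/2)} − T(T + 1) − 2 inequalities. In particular, models of size polynomial in T have ρ = Ω(T/log T).*

PROOF. (a) For a graph G on T vertices, Lemma 5.1 gives α(G) − 1/2 ≤ F\* ≤ α(G). All data have O(T log T) bits. For every η > 0, it is NP-hard to distinguish α(G) ≥ T^{1−η} from α(G) ≤ T^η (Zuckerman 2007). Take η = ε/3.

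(b) We use the factorization method of Yannakakis (1991), as adapted to approximations by Braun et al. (2015). Suppose that the model has m inequalities. The polyhedron

$$\Pi=\{(\theta,w):\ \theta\in[0,1]^d,\ Kw\ge b(\theta)\}$$

is described by m + 2d inequalities. By Lemma 5.1(a), the affine function c′w + 1/2 − g_J(θ) is nonnegative on Π. By Farkas' lemma, it is a nonnegative combination of the m + 2d slacks and the constant 1. The coefficients depend only on J.

For I ⊆ {1, …, T}, let θ_I encode the complete graph on I, and let w_I be an optimal solution of the model at θ_I. Lemma 5.1(b) gives c′w_I ≤ ρ. Define

$$Z_{IJ}=\rho+\tfrac12-g_J(\theta_I)=\big(\rho-c'w_I\big)+\big(c'w_I+\tfrac12-g_J(\theta_I)\big).$$

The first bracket is nonnegative and depends only on I. The Farkas representation expresses the second as a sum of m + 2d + 1 nonnegative rank-one terms. Thus Z has nonnegative rank at most m + 2d + 2.

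If |I ∩ J| = k, then g_J(θ_I) = k − k(k − 1)/2. Hence Z satisfies the hypotheses of Lemma 5.3 with σ = ρ + 1/2, and the bound follows. □

REMARKS. 1. The lower bounds in Lemmas 4.2 and 5.1 hold for a fixed scenario, whatever shipments are made. The upper bounds use plans fixed in advance. Theorems 4.3, 4.6(a) and 5.4 therefore remain true when F\* is replaced by the optimal min-max cost over adaptive policies.

2. The zero costs in these constructions are a convenience. Replacing them by sufficiently small positive rates preserves the lower bounds on cost and changes the upper bounds arbitrarily little.

## 6. Conclusions

When shortage rates are at least holding rates, treating each cost constraint separately loses a factor of at most T + 2, and at most O(log T + √(r log T)). On capacitated networks with shared stores, the exponents of T and r cannot be reduced in polynomial time unless P = NP. For unrestricted r and linear ordering costs, the guarantee T + 2 can be roughly halved. Given the factor-two hardness of vertex cover, no further improvement of the leading constant is possible for cost estimates. On trees, the worst-case ratio of the original formulation is within a logarithmic factor of that of every polynomial-size linear model.

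These are worst-case statements, and they are consistent with the gains that refined formulations show in experiments. Our instances all involve a supply that is limited, either by capacity or by delay. The tree instances are also deep and have exponentially spread data. We have not determined the best ratio for trees of bounded depth or bounded cost ratio, or for networks in which safety stock can always be put in place in time.
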